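# The Exact Bias of Inner Products from Lloyd-Max Quantized Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The cosine similarity $\rho$ of two points can be estimated by the inner product of their $b$-bit Lloyd-Max quantized random projections. Li and Slawski (NIPS 2017) bounded the squared bias of this estimator by a multiple of $\rho^2 2^{-4b}$. Later refinements still leave an undetermined term of the same order. We determine that term, with sharp constants as $b\to\infty$, and up to absolute constants for all $b\ge2$ and all $\rho\in[0,1]$. It has a phase transition at $\rho=1/2$. As a consequence, multiplying the estimator by one constant improves the squared bias to order $2^{-8b}$ for $\rho<1/2$, and to order $2^{-12b/(1+\rho)}$, up to powers of $b$, for $1/2\le\rho<1$. No other constant gives a better rate on a range $[0,\rho_0]$ of similarities.

## 1 Introduction

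Random projections (RPs) followed by scalar quantization give short codes from which similarities can be estimated [7]. The simplest estimator is the inner product of the quantized vectors. For the Lloyd-Max quantizer, Theorem 1 of Li and Slawski [8] states that
$$\mathrm{Bias}_\rho^2(\widehat\rho_{\rm lin})\le4\rho^2D_b^2,\qquad D_b:=\tfrac{\pi\sqrt3}{2}\,2^{-2b}.\tag{1}$$
Li and Li [9] sharpened this bound and allowed different bit depths for the two points. They split the bias into a part that is linear in $\rho$, which rescaling removes, and a remainder of order at most $\rho^3D_b$. Randomized schemes remove the bias by changing the encoder [3, 14], and [1] optimizes scalar quantizers for the squared error of products. Here we keep the encoder of [8] and ask how large the remainder actually is.

The remainder is governed by the covariance of two quantization errors. Bennett [2] computed this covariance for uniform quantizers. For non-uniform quantizers with uniformly shrinking cells, Viswanathan and Zamir [13] showed that the errors become uncorrelated. For optimal quantizers, the limiting point density [12], expansions of the error against smooth test functions [6], and the leading growth of the largest code [11] are known. So is the fact that the tails can change the rate under a mismatched loss [5]. Our problem requires control of all cells at once, including the outermost ones, because these dominate when $\rho>1/2$. We obtain this control from an almost conserved quantity of the Lloyd-Max equations.

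**Notation.** We write $f\lesssim g$ or $f=O(g)$ if $|f|\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants are absolute, except that they may depend on parameters declared fixed. The symbols $\sim$ and $o(1)$ refer to $b\to\infty$. The densities of $N(0,1)$ and $N(0,3)$ are $\phi$ and $\lambda$.

**Supplement.** The proofs follow the references.

**Basic setup.** Projecting two unit vectors of similarity $\rho$ on $k$ independent standard Gaussian vectors gives $k$ independent copies $(z_l,z_l')$ of a standard bivariate normal pair $(Z,Z')$ with correlation $\rho$. The bias is odd in $\rho$, so we take $0\le\rho\le1$.

## 2 The bias and the covariance of quantization errors

**Lloyd-Max (LM) quantizer.** Let $b\ge2$, $N=2^b$ and $K=N/2$. The LM quantizer $Q$ minimizes $D=\mathbf E[(Z-Q(Z))^2]$ over maps with $N$ values. It is odd and equals $\mu_j$ on the cell $[t_{j-1},t_j)$, where $0=t_0<\dots<t_K=\infty$. It satisfies [10]
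$$\mu_j=\mathbf E[Z\mid t_{j-1}\le Z<t_j]\quad(j\le K),\qquad t_j=\tfrac12(\mu_j+\mu_{j+1})\quad(1\le j<K),\tag{2}$$
and $D<0.12$.

**Linear estimator.** Let $\widehat\rho_{\rm lin}=k^{-1}\sum_lQ(z_l)Q(z_l')$, and put
$$r(x)=x-Q(x),\qquad \Gamma_b(\rho)=\mathbf E_\rho[r(Z)r(Z')].$$
By (2), $\mathbf E[Zr(Z)]=D$, so $\mathbf E[Z'r(Z)]=\rho D$. This gives the identity of [8],
$$\mathrm{Bias}_\rho(\widehat\rho_{\rm lin})=-2D\rho+\Gamma_b(\rho).\tag{3}$$
By Mehler's formula, $\Gamma_b(\rho)=\sum_jc_j^2\rho^j$, where the $c_j$ are the orthonormal Hermite coefficients of $r$. The even ones vanish, $c_1=D$, and $\sum c_j^2=D$. Hence
$$\rho D^2\le\Gamma_b(\rho)\le\rho D^2+\rho^3D(1-D),\tag{4}$$
which is the bound of [9] for equal bit depths. For fixed $\rho>0$ its two sides have orders $N^{-4}$ and $N^{-2}$.

**Rescaled estimator.** The estimator $\widetilde\rho=\widehat\rho_{\rm lin}/(1-2D)$ uses the same bits and is still an inner product. Its bias is exactly $\Gamma_b(\rho)/(1-2D)$.

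## 3 The exact size of the bias

### 3.1 Sharp asymptotics

**The outermost cells.** Let $\gamma_1=1$, $s_0=-\infty$ and $s_1=0$. For $i\ge1$ define $\gamma_{i+1}\in(0,1)$ and $s_{i+1}$ by
$$(1-\gamma_{i+1})e^{\gamma_{i+1}}=(1+\gamma_i)e^{-\gamma_i},\qquad s_{i+1}=s_i+\gamma_i+\gamma_{i+1}.$$
This is the known recursion for optimal quantization of the exponential law (cf. [4]). Put $\bar r(s)=s_{i+1}-\gamma_{i+1}-s$ on $(s_i,s_{i+1})$ for $i\ge0$, and
$$A=\lim_{i\to\infty}\gamma_ie^{s_i/3},\qquad B(\theta)=\sum_{i\ge0}\int_{s_i}^{s_{i+1}}\bar r(s)e^{\theta s}\,ds\quad(\tfrac12<\theta<\tfrac23).$$
The proofs show that both are finite and positive.

**High similarity.** Let
$$\Xi(v)=\frac6{\pi^2}\sum_{j\ge1}\frac{e^{-4\pi^2j^2v^2}}{j^2},\qquad \Lambda(u)=\int\lambda(x)\,\Xi(u\lambda(x))\,dx .$$
The series $\Xi$ is Bennett's [2]. The function $\Lambda$ decreases from $\Lambda(0)=1$ to $0$.

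**Theorem 1.** *As $b\to\infty$, the following hold.*

*(i) For fixed $0<\rho<1/2$,*
$$\Gamma_b(\rho)\sim\frac{\rho\,D_b^2}{(1-4\rho^2)^{3/2}}.$$

*(ii) At $\rho=1/2$,*
$$\Gamma_b(1/2)\sim\frac{2}{81\sqrt\pi}\,D_b^2\,(6\log N)^{3/2}.$$

*(iii) For fixed $1/2<\rho<1$,*
$$\Gamma_b(\rho)\sim\frac{B(1/(1+\rho))^2}{36\pi\sqrt{1-\rho^2}\,(\log N)^2}\left(\frac{3\sqrt{\pi\log N}}{A\,N}\right)^{6/(1+\rho)}.$$

*(iv) If $\rho=\rho_b\le1$ and $(1-\rho)b\to0$, then*
$$\Gamma_b(\rho)\sim D_b\,\Lambda\big(N\sqrt{1-\rho}\big).$$

Informally, the transition arises as follows. Cells near $x$ have width of order $e^{x^2/6}/N$. The error has mean zero on each cell, so each of the two errors contributes a squared width. On the diagonal, the product $e^{2x^2/3}/N^4$ competes with the joint density, which decays like $e^{-x^2/(1+\rho)}$. The two exponents balance at $\rho=1/2$.

### 3.2 Bounds for all bit depths and similarities

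The next result closes the gap in (4) everywhere, including the windows between the cases of Theorem 1.

**Theorem 2.** *Let $\eta=|\rho-1/2|$ and $u=N\sqrt{1-\rho}$. For all $b\ge2$, with absolute constants,*
$$\Gamma_b(\rho)\asymp\begin{cases}\dfrac{\rho\,N^{-4}}{(\eta+1/b)^{3/2}},&0\le\rho\le\frac12,\\[3mm]\dfrac{(\sqrt b/N)^{6/(1+\rho)}}{b^2\,(\eta+1/b)(\eta+1/\sqrt b)\sqrt{1-\rho}},&\frac12\le\rho\le1-\frac1b,\\[3mm]\dfrac{N^{-2}}{(1+u)\sqrt{\log(2+u)}},&1-\frac1b\le\rho\le1.\end{cases}$$

In particular, $\Gamma_b(\rho)$ reaches the order $N^{-2}$ allowed by (4) only when $1-\rho=O(N^{-2})$.

### 3.3 Consequences for estimation

**Corollary 1.** *(a) Uniformly in $\rho\in[0,1]$,*
$$\mathrm{Bias}_\rho(\widehat\rho_{\rm lin})=-D_b\big\{2\rho-\Lambda(N\sqrt{1-\rho})+o(1)\big\}.$$

*(b) For fixed $0<\rho<1$, we have $k\,\mathrm{Var}_\rho(\widetilde\rho)\to1+\rho^2$ and*
$$\mathrm{Bias}^2_\rho(\widetilde\rho)=2^{-b\min\{8,\,12/(1+\rho)\}+O(\log b)}.$$

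*(c) For fixed $0<\rho_0<1$ and large $b$,*
$$\inf_{c\in\mathbb R}\ \sup_{0\le\rho\le\rho_0}|\mathrm{Bias}_\rho(c\,\widehat\rho_{\rm lin})|\asymp\Gamma_b(\rho_0),$$
*and $\widetilde\rho$ attains this order.*

By (a), the constant $4$ in (1) is asymptotically exact at every fixed $\rho\in(0,1)$. To keep its squared bias below its variance, $\widehat\rho_{\rm lin}$ therefore needs about $\frac14\log_2k$ bits per projection. By (b), $\widetilde\rho$ needs about $\max\{\frac18,\frac{1+\rho}{12}\}\log_2k$.

**Normalized estimator.** As $k\to\infty$, the cosine of the two quantized vectors tends to $\rho+(\Gamma_b(\rho)-D\rho)/(1-D)$, because $\mathbf E[Q(Z)^2]=1-D$. The theorems thus also determine its asymptotic bias.

**Unequal bit depths.** With depths $b$ and $b'$, as in [9], Mehler's formula and the Cauchy-Schwarz inequality bound the covariance of the errors by $\sqrt{\Gamma_b(\rho)\Gamma_{b'}(\rho)}$ in absolute value. The improved upper bounds therefore carry over.

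## 4 Conclusion

The nonlinear part of the bias under LM quantization is far smaller than earlier bounds indicate, except for almost identical points. At fixed similarity it comes from the central cells when $\rho<1/2$ and from the outermost cells when $1/2<\rho<1$. We have not evaluated the absolute constants in Theorem 2, so at a particular small bit depth the explicit bound (4) remains useful. We have also not determined the sharp asymptotics for unequal bit depths.

# Supplement

## A Preparations

Let $X=t_{K-1}$ be the last finite threshold, and let $g_j=\mu_{j+1}-t_j$ for $0\le j<K$. By (2), the $j$-th bounded cell is $[\mu_j-g_{j-1},\mu_j+g_j)$. Put $\Delta(x)=1/(N\lambda(x))$. Direct calculation gives
$$\phi\Delta^2/12=D_b\lambda.\tag{A.1}$$
The two lemmas of this section are proved in §E.

**Lemma 1.** *For all $b\ge2$, the $g_j$ increase with $j$, and*
$$(1+t_j)g_j\asymp\frac1{K-j},\qquad g_j=g_0\exp\Big\{\frac{t_j^2}6+O\big((K-j)^{-2}\big)\Big\}.\tag{A.2}$$
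*Moreover, $X\asymp\sqrt b$ and $e^{X^2/6}\asymp N/X$. As $b\to\infty$, for each fixed $i\ge1$,*
$$g_0\sim\frac{\sqrt{6\pi}}{2N},\quad Xg_{K-i}\to\gamma_i,\quad X(X-t_{K-i})\to s_i,\quad e^{-X^2/6}\sim\frac{3\sqrt{\pi\log N}}{AN}.\tag{A.3}$$

The *rank* of a cell is its position counted from the nearer end of the real line, so the two unbounded cells have rank one. Since $t_j^2-t_{j-1}^2\le4t_jg_j$, Lemma 1 has the following consequences.

**(C1)** The widths of the bounded cells increase outwards and are $O(1/X)$. On a bounded cell of rank $i$, the function $x^2$ varies by $O(1/i)$, and the code lies within $O(1/i)$ widths of the midpoint. The width equals $\Delta(x)\exp\{O(1/i)+o(1)\}$ for every $x$ in the cell, with the same $o(1)$ for all cells.

**(C2)** Every cell $C$ satisfies $\int_C\lambda\asymp1/N$ and $\int_Cr^2\phi\lesssim N^{-3}$. For the unbounded cells this follows from Gaussian tail bounds and $e^{X^2/6}\asymp N/X$.

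We use the Stein-type kernel $\kappa(x)=\phi(x)^{-1}\int_x^\infty r\phi$, and we put $m(x)=\exp\{-(x^2-X^2)_+/4\}$.

**Lemma 2.** *The function $\kappa$ is even, vanishes at all thresholds, and satisfies*
$$0\le\kappa(x)\lesssim N^{-2}e^{x^2/3}m(x).$$
*The average of $p:=12\kappa/\Delta^2$ over a bounded cell of rank $i$ is $\exp\{O(1/i)+o(1)\}$.*

For $\rho<1$, write
$$\sigma=\sqrt{1-\rho},\qquad\theta=\frac1{1+\rho},\qquad\omega=\frac\rho{1-\rho^2},\qquad\alpha=\theta-\frac23.$$
Then $\alpha\ge-1/6$ and $|\alpha|\asymp\eta$, and $\alpha$ has the sign of $1/2-\rho$. The density of $(Z,Z')$ is
$$\phi_\rho(x,y)=\frac{\exp\{-\theta(x^2+y^2)/2-\omega(x-y)^2/2\}}{2\pi\sqrt{1-\rho^2}}.$$
Let $L_\rho(x,y)=\phi_\rho(x,y)/(\phi(x)\phi(y))$. We have $(\kappa\phi)'=-r\phi$, and $\kappa$ grows at most linearly. Integrating by parts in each variable gives
$$\Gamma_b(\rho)=\iint\kappa(x)\kappa(y)H(x,y)\,dx\,dy,\tag{A.4}$$
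where
$$\begin{aligned}H=\phi(x)\phi(y)\,\partial_x\partial_yL_\rho&=\phi_\rho\,\{\omega+\omega^2(y-\rho x)(x-\rho y)\}\\&=\phi_\rho\,\{\omega+(1-\theta)^2xy-\rho\omega^2(x-y)^2\}.\end{aligned}\tag{A.5}$$
Since $\kappa$ vanishes at thresholds, (A.4) remains valid when $r$ and $\kappa$ are both restricted to a union of cells.

Put $F(x)=m(x)e^{-\alpha x^2/2}$. Lemma 2 and (A.5) yield
$$\kappa(x)\kappa(y)|H(x,y)|\lesssim\frac{\omega+\rho|xy|}{\sigma N^4}\,F(x)F(y)\,e^{-\omega(x-y)^2/4}.\tag{A.6}$$
For $\alpha\le0$, writing $|x|=X-s/X$, we have
$$F(x)\le e^{|\alpha|X^2/2}\begin{cases}e^{-|\alpha|s/2},&s\ge0,\\ e^{-|s|/3},&s\le0,\end{cases}\qquad N^{-4}e^{|\alpha|X^2}\asymp X^{-4}e^{-\theta X^2}.\tag{A.7}$$

## B Proof of Theorem 1

**Part (i).** By (A.1) and (A.4),
$$\Gamma_b(\rho)=D_b^2\iint p(x)p(y)G(x,y)\,dx\,dy,\qquad G=\lambda(x)\lambda(y)\,\partial_x\partial_yL_\rho.\tag{B.1}$$
By (C1), cells meeting $[1-X,X-1]$ have width $O(1/X)$ and rank $\gtrsim X$. Lemma 2 therefore gives $0\le p\lesssim m\le1$ and
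$$\int_I(p-1)\to0\quad\text{uniformly over intervals }I\subset[1-X,X-1]\text{ of length at most }1.\tag{B.2}$$
Hence $p(x)p(y)\to1$ weak-$*$ in $L^\infty(\mathbb R^2)$. For $\rho<1/2$ we have $\alpha>0$, so $G$ is integrable, and
$$\frac{\Gamma_b(\rho)}{D_b^2}\to\iint G=\frac19\iint xy\,\lambda(x)\lambda(y)L_\rho(x,y)\,dx\,dy.$$
The function $\lambda(x)\lambda(y)L_\rho$ is $(1-4\rho^2)^{-1/2}$ times a centered Gaussian density under which $(x\pm y)/\sqrt2$ have variances $3(1\pm\rho)/(1\mp2\rho)$. Under that density, $xy$ has mean $9\rho/(1-4\rho^2)$. This proves (i).

**Part (ii).** At $\rho=1/2$,
$$G=\frac{e^{-(x-y)^2/3}}{3\sqrt3\,\pi}\Big\{\frac23+\frac{xy}9-\frac29(x-y)^2\Big\}.$$
Since $p\lesssim m$, replacing the braces by $x^2/9$ changes the integral in (B.1) by $O(X^2)$. The region $|x|>X-\sqrt X$ contributes $O(X^{5/2})$. For the remaining $x$, (B.2) gives $\int p(y)e^{-(x-y)^2/3}dy\to\sqrt{3\pi}$ uniformly. It also shows that the integral of $x^2p(x)$ over these $x$ is asymptotic to $2X^3/3$. Hence
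$$\frac{\Gamma_b(1/2)}{D_b^2}\sim\frac{\sqrt{3\pi}}{3\sqrt3\,\pi}\cdot\frac{2X^3}{27}=\frac{2X^3}{81\sqrt\pi}.$$
Finally, $X^2\sim6\log N$ by (A.3).

**Part (iii).** We prove a more general statement, which is needed for Theorem 2. Suppose that $\rho\to\rho_*\in(1/2,1]$ and $\omega/X^2\to c\in[0,\infty)$. Note that $c>0$ forces $\rho_*=1$. We claim that
$$\Gamma_b(\rho)\sim E\,\frac{X^{-4}e^{-\theta X^2}}{\pi\sqrt{1-\rho^2}}\quad\text{with }0<E=E(\rho_*,c)<\infty.\tag{B.3}$$

By (A.3), $Xr(X-s/X)\to\bar r(s)$ for almost every $s$. Also $\phi(X-s/X)/\phi(X)$ tends to $e^s$ and is at most $e^s$. Thus
$$X^2\kappa(X-s/X)\to\bar\kappa(s):=e^{-s}\int_{-\infty}^s\bar r(v)e^v\,dv.$$
The limit is nonnegative, is not identically zero, and vanishes at each $s_i$, $i\ge1$.

In each quadrant of (A.4), substitute $|x|=X-s/X$ and $|y|=X-s'/X$, and divide by $X^{-4}e^{-\theta X^2}/\sqrt{1-\rho^2}$. By (A.6) and (A.7), the resulting integrand is at most
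$$C(1+|s|)(1+|s'|)e^{-\delta(|s|+|s'|)},$$
where $C,\delta>0$ do not depend on $b$. Where $xy<0$ it tends to zero, because of the factor $e^{-\omega(x-y)^2/4}$. The other two quadrants contribute equally.

Put $\theta_*=1/(1+\rho_*)$ and $\psi(s)=\bar\kappa(s)e^{\theta_*s}$. By Lemma 2 and (A.7), $\psi$ is integrable. Dominated convergence gives (B.3) with
$$E=\iint\psi(s)\psi(s')\{(1-\theta_*)^2+c-c^2(s-s')^2\}\,e^{-c(s-s')^2/2}\,ds\,ds',$$
provided that $E>0$. If $c>0$, the kernel has Fourier transform $(1-\theta_*)^2+\xi^2$ times a positive Gaussian, so $E>0$. If $c=0$, then $E=\{(1-\theta_*)\int\psi\}^2>0$.

For fixed $\rho$ we have $c=0$. Since $(\bar\kappa e^s)'=\bar re^s$, integration by parts on each $(s_i,s_{i+1})$ gives $(1-\theta)\int\psi=B(\theta)$. Inserting (A.3) into (B.3) proves (iii).

**Part (iv).** Here $\sigma X\to0$ and $u=N\sigma$, and we allow $\sigma=0$. By Gaussian tail bounds,
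$$T(v):=\int_{\{\lambda\le v\}}\lambda\asymp\min\Big\{1,\frac v{\sqrt{\log(2+1/v)}}\Big\}.$$
In particular, $T(Rv)\lesssim R^2T(v)$ for $R\ge1$. Also $\Xi(v)\asymp e^{-4\pi^2v^2}$. Splitting the integral defining $\Lambda$ according to the integer part of $u\lambda(x)$ gives
$$\Lambda(u)\asymp T(1/u)\asymp\frac1{(1+u)\sqrt{\log(2+u)}},\qquad\int_{\{u\lambda\ge R\}}\lambda\,\Xi(u\lambda)\lesssim\frac{\Lambda(u)}R.\tag{B.4}$$
Put $n=N\Lambda(u)$, so that $D_b\Lambda(u)\asymp nN^{-3}$. We have $n\gtrsim\min\{N,1/(\sigma X)\}\to\infty$.

Let $R$ be large and independent of $b$. We divide the cells into three classes:

- *narrow* cells are bounded and have width less than $\sigma/R$;
- *outer* cells are not narrow and have rank at most $\sqrt n$;
- all other cells are *regular*.

Write $r=r_{\rm nar}+r_{\rm out}+r_{\rm reg}$ accordingly. By Mehler's formula, $\|f\|_\rho:=\mathbf E_\rho[f(Z)f(Z')]^{1/2}$ is a seminorm bounded by the $L^2(\phi)$ norm. Below, dependence of constants on $R$ is shown explicitly.

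*Outer cells.* By (C2), $\|r_{\rm out}\|_\rho^2\lesssim\sqrt n\,N^{-3}=o(nN^{-3})$.

*Narrow cells.* If there are any, they fill an interval $[-Y,Y]$ with $e^{Y^2/6}\lesssim u/R$. On this interval, $|xy|\le X^2\lesssim\omega\asymp\sigma^{-2}$ and $F(x)^2\le e^{x^2/6}$. By (A.6) and Young's convolution inequality,
$$\|r_{\rm nar}\|_\rho^2\lesssim\frac1{\sigma^2N^4}\int_{-Y}^Ye^{x^2/6}dx\lesssim\frac1{N^2u^2}\cdot\frac{u/R}{\sqrt{\log(2+u/R)}}\lesssim R^{-1/2}nN^{-3}.$$
The last step uses $\log(2+u)\le R\log(2+u/R)$.

*Regular cells.* These lie in $\{u\lambda\lesssim R\}$. By (C2) and (B.4), there are $O(R^2n)$ of them. With $\xi\sim N(0,1)$,
$$\|r_{\rm reg}\|_\rho^2=\sum_{C\text{ regular}}a(C),\qquad a(C)=\int_Cr(x)\phi(x)\,\mathbf E\big[r_{\rm reg}(x-\sigma^2x+\sqrt{1-\rho^2}\,\xi)\big]dx.$$
Let $C=[t,t+w)$ be regular, so that $\sigma/w\le R$. Since $Q$ selects a nearest code, $|r(x+v)|\le|r(x)|+|v|$. Together with $\sigma^2|x|=o(\sigma)$, this gives $a(C)=O(RN^{-3})$.

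For all but $O(\sqrt n)$ regular cells $C$, every cell within $\sqrt n$ positions of $C$ is regular. Uniformly over such $C$, (C1) shows that $v\mapsto r_{\rm reg}(t+wv)/w$ converges in $L^2_{\rm loc}$ to the sawtooth $S(v)=v-\lfloor v\rfloor-1/2$. These functions are bounded by $2+|v|$. In units of $w$, the displacement in $a(C)$ equals $\sqrt2(\sigma/w)\xi+o(1)(1+|\xi|)$. The Fourier series of $S$ gives
$$\int_0^1S(v)\,\mathbf E[S(v+\sqrt2\,q\xi)]\,dv=\Xi(q)/12,\qquad q\ge0.$$
By continuity of translation in $L^2$, (C1) and (A.1), we obtain uniformly over these cells
$$a(C)=\frac{\phi(t)w^3}{12}\{\Xi(\sigma/w)+o(1)\}=D_b\int_C\lambda\,\Xi(u\lambda)+o(N^{-3}).$$

The exceptional regular cells and the outer cells have total $\lambda$-mass $O(\sqrt n/N)=o(\Lambda(u))$. The narrow cells lie in $\{u\lambda\gtrsim R\}$. Summing over $C$ and using (B.4) gives
$$\|r_{\rm reg}\|_\rho^2=D_b\Lambda(u)\{1+O(1/R)+o(1)\}.$$
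By the triangle inequality, $\|r\|_\rho/\sqrt{D_b\Lambda(u)}=1+O(R^{-1/4})+o(1)$. Let $b\to\infty$ and then $R\to\infty$. $\square$

## C Proof of Theorem 2

For $b$ in any bounded range, both sides are $\asymp\rho$ by (4), so we may take $b$ large. For $\rho\le1/4$, the upper bound follows from (A.6) and the lower bound from (4).

**Upper bound for $1/4\le\rho\le2/3$.** Here $\omega\asymp\sigma\asymp1$. Let $F_1=(1+|x|)F$. By (A.6) and Young's inequality,
$$\Gamma_b(\rho)\lesssim N^{-4}\min\{\|F_1\|_1^2,\|F_1\|_2^2\}.$$
If $\alpha\ge0$, put $Y=\min\{X,\alpha^{-1/2}\}$. Then $\|F_1\|_2^2\lesssim Y^3$. If $\alpha<0$, put $w=\min\{X,1/(|\alpha|X)\}$, so that $w\gtrsim1/X$. Then (A.7) gives
$$\|F_1\|_1^2\lesssim X^2w^2e^{|\alpha|X^2},\qquad\|F_1\|_2^2\lesssim X^2we^{|\alpha|X^2}.$$
Thus $\Gamma_b(\rho)\lesssim N^{-4}J$, where
$$J=\begin{cases}Y^3\asymp(\eta+1/b)^{-3/2},&\alpha\ge0,\\[1mm] X^2w\min\{1,w\}\,e^{|\alpha|X^2}\asymp\dfrac{e^{|\alpha|X^2}}{(\eta+1/b)(\eta+1/\sqrt b)},&\alpha<0.\end{cases}$$
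By (A.7) and $e^{-X^2}\asymp(\sqrt b/N)^6$, the quantity $N^{-4}J$ has the order stated in the theorem.

**Lower bound for $1/4\le\rho\le2/3$.** We first bound the negative part of (A.4). By symmetry, take $|y|\le x$. By (A.5), $H<0$ then forces $y<\rho x$.

- If $0\le y<\rho x$, then $\phi_\rho\lesssim e^{-x^2/2}$ and $(x^2+y^2)/3\le13x^2/27$.
- If $y<0$, then $\phi_\rho\lesssim e^{-(x^2+y^2)/2}$.

In both cases $e^{(x^2+y^2)/3}\phi_\rho\lesssim e^{-x^2/54}$. By Lemma 2, the negative part is $O(N^{-4})$.

For the positive part, define an interval $I$ as follows. If $\alpha\ge0$, let $I$ be the union of the cells contained in $[Y/2,Y]$. We may assume that $Y$ exceeds a large absolute constant, since otherwise (4) suffices. If $\alpha<0$, let $I$ be the union of the last bounded cell and the cells contained in $[X-w/2,X]$. By (C1), $|I|\asymp Y$ in the first case and $|I|\asymp w$ in the second.

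Retain the products of two cells of $I$ at distance at most one. Their total area is $\asymp|I|\min\{1,|I|\}$. On them, the braces in (A.5) are $\gtrsim Y^2$, respectively $\gtrsim X^2$. By Lemma 2 and (C1), the average of $\kappa e^{-\theta x^2/2}$ over each cell of $I$ is $\asymp N^{-2}$, respectively $\asymp N^{-2}e^{|\alpha|X^2/2}$. Hence
$$N^{-4}J\lesssim\Gamma_b(\rho)+N^{-4}\lesssim\Gamma_b(\rho),$$
where the last step uses (4).

**The range $2/3\le\rho\le1$.** It suffices to show that every sequence $(b,\rho)$ with $b\to\infty$ has a subsequence along which the ratio of the two sides stays bounded away from $0$ and $\infty$. Pass to a subsequence on which $\rho$ converges and $(1-\rho)b\to\ell\in[0,\infty]$.

If $\ell=0$, apply Theorem 1(iv) and (B.4). If $\ell>0$, then (B.3) shows that $\Gamma_b(\rho)$ has the order of
$$b^{-2}(\sqrt b/N)^{6/(1+\rho)}(1-\rho)^{-1/2}.$$
This is the second expression in the theorem, since $\eta\asymp1$. If $\ell=\infty$, only that expression is relevant. If $0<\ell<\infty$, the second and third expressions both have order $N^{-3}$. $\square$

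## D Proof of Corollary 1

(a) Theorem 1(iv) holds along every sequence with $1-\rho\le b^{-2}$, and hence uniformly on that range. At $\rho=1$ it gives $D\sim D_b$. Both $\Gamma_b(\rho)/D_b$ and $\Lambda(N\sqrt{1-\rho})$ increase with $\rho$. For $1-\rho>b^{-2}$ they are therefore $O(\Lambda(N/b))=o(1)$. Now use (3).

(b) The statement on the bias follows from Theorem 1. By (2) and Jensen's inequality, $\mathbf E[Q(Z)^6]\le15$. Since $D\to0$, it follows that $Q(Z)\to Z$ in $L^4$. Hence $\mathrm{Var}(Q(Z)Q(Z'))\to\mathrm{Var}(ZZ')=1+\rho^2$.

(c) The upper bound holds because $\Gamma_b$ is increasing. For the lower bound, let $f(\rho)=\mathrm{Bias}_\rho(c\widehat\rho_{\rm lin})$. By (3) and (4), $0\le\mathbf E_\rho[\widehat\rho_{\rm lin}]\le\rho$, so $|f(\rho_0)|\ge\rho_0/2$ if $c<1/2$. If $c\ge1/2$, use
$$f(\rho_0)-2f(\rho_0/2)=c\,\{\Gamma_b(\rho_0)-2\Gamma_b(\rho_0/2)\}.$$
By Theorem 1, $2\Gamma_b(\rho_0/2)/\Gamma_b(\rho_0)$ has a limit smaller than one. $\square$

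## E Proofs of the lemmas

**Proof of Lemma 1.** Given $Z>t\ge0$, the overshoot $Z-t$ has density proportional to $e^{-ts-s^2/2}$. Its mean is at most $\min\{1,1/t\}$, has order $1/(1+t)$, and is asymptotic to $1/t$ as $t\to\infty$. By (2), $g_j$ is at most this mean at $t=t_j$, with equality for $j=K-1$. Thus $\zeta_j:=(1+t_j)g_j$ satisfies $\zeta_j\le2$ and $\zeta_{K-1}\asymp1$.

Let the bounded cell $[t_{j-1},t_j)$ have midpoint $M$ and half-width $h$. The centroid condition reads
$$\frac{g_j-g_{j-1}}{g_j+g_{j-1}}=\frac{M-\mu_j}h=\frac{\int_0^1v\sinh(Mhv)\,e^{-h^2v^2/2}dv}{\int_0^1\cosh(Mhv)\,e^{-h^2v^2/2}dv}.\tag{E.1}$$
The right side is positive, so $g_{j-1}<g_j$. Consequently $h\le1$, $Mh\le1$ and $(1+M)h\asymp\zeta_j$.

The right side of (E.1) is at most $\tanh1$, has order $Mh$, and equals $(Mh/3)(1+O(\zeta_j^2))$. Apply $2\operatorname{artanh}$ and use $t_j^2-t_{j-1}^2=4Mh$. This gives
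$$\log\frac{g_j}{g_{j-1}}\asymp Mh,\qquad\log\frac{g_j}{g_{j-1}}=\frac{t_j^2-t_{j-1}^2}6+O(\zeta_j^3).\tag{E.2}$$
By the first relation,
$$\log\frac{\zeta_j}{\zeta_{j-1}}\asymp Mh+\frac h{1+M}\asymp\zeta_j.$$
As $\zeta_j\le2$, it follows that
$$\frac1{\zeta_{j-1}}-\frac1{\zeta_j}=\frac{\zeta_j/\zeta_{j-1}-1}{\zeta_j}\asymp1.$$
Summing inwards from $j=K-1$ gives $1/\zeta_j\asymp K-j$. The errors in the second relation of (E.2) are therefore summable, and summing outwards from $j=1$ completes the proof of (A.2).

Taking $j=0$ and $j=K-1$ in (A.2) gives $g_0\asymp1/N$ and $(1+X)e^{X^2/6}\asymp N$. Since $X>0$ for $b\ge2$, we obtain $X\asymp\sqrt b$, $e^{X^2/6}\asymp N/X$ and $X^2\sim6\log N$.

By (A.2), the integral of $e^{-x^2/6}$ over the $j$-th bounded cell is $2g_0\{1+O(1/(K-j))\}$. Summing over $j$ gives
$$2g_0\{K+O(\log K)\}=\int_0^Xe^{-x^2/6}dx\to\sqrt{6\pi}/2,$$
which is the first claim of (A.3).

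The overshoot asymptotics give $Xg_{K-1}\to1=\gamma_1$. Suppose that $Xg_{K-i}\to\gamma_i$ and $X(X-t_{K-i})\to s_i$. Then $\mu_{K-i}/X\to1$. Rescaling the centroid condition shows that every limit point $\gamma$ of the bounded sequence $Xg_{K-i-1}$ satisfies $\int_{-\gamma}^{\gamma_i}se^{-s}ds=0$. The unique nonnegative solution is $\gamma_{i+1}$. This proves the second and third claims by induction.

Finally, (A.2) at $j=K-i$ gives, for each fixed $i$,
$$\limsup_{b\to\infty}\big|\log(Xg_0e^{X^2/6})-\log(\gamma_ie^{s_i/3})\big|\lesssim i^{-2}.$$
Hence $\log(\gamma_ie^{s_i/3})$ is a Cauchy sequence, $0<A<\infty$, and $Xg_0e^{X^2/6}\to A$. Inserting the asymptotics of $g_0$ and $X$ proves the last claim. $\square$

**Proof of Lemma 2.** The function $r\phi$ is odd and integrates to zero over each cell. So $\kappa$ is even and vanishes at thresholds. On $[t_{j-1},t_j)$,
$$\kappa(x)\phi(x)=\int_x^{t_j}(v-\mu_j)\phi(v)\,dv=\int_{t_{j-1}}^x(\mu_j-v)\phi(v)\,dv.$$
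The first integrand is nonnegative when $x\ge\mu_j$, and the second when $x\le\mu_j$. Thus $\kappa\ge0$. On a bounded cell of rank $i$, (C1) gives
$$\kappa(x)=\tfrac12\{g^2-(x-\mu_j)^2\}\,e^{O(1/i)},$$
where $g=g_j$ for $x\ge\mu_j$ and $g=g_{j-1}$ otherwise. In either case $2g=\Delta(x)\exp\{O(1/i)+o(1)\}$. This proves the bound on $\kappa$ for $|x|\le X$, and integration gives the statement about $p$.

For $x\ge X$,
$$\kappa(x)=\frac{\mathbf P(Z>x)}{\phi(x)}\big(\mathbf E[Z\mid Z>x]-\mu_K\big)\le\frac{1+X(x-X)}{X^2}\lesssim X^{-2}e^{(x^2-X^2)/12}.$$
Since $X^{-2}\asymp N^{-2}e^{X^2/3}$, this is the required bound. $\square$
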